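\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Square-Root Law for the Far-Field Confidence of Conic Classification Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier with $K$ classes should be confident on each class and should return
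probabilities near $1/K$ far from the data. How close can a conic softmax head come to
doing both? We show that the least attainable confidence at infinity is of order
$K^{-1/2}$. Prototypes on a regular polygon reach this order. In a fixed dimension
$d\ge2$, no choice of axes, apices, apertures and offsets improves on it. When
$d\ge8\log K$ and every class reaches probability $K/(K+1)$, the confidence at infinity
is at least $1/(2\sqrt K)$. When $d\ge K$ and every class must reach log-odds $\gamma$,
with $\log K\le\gamma\le K$, the optimum is $\sqrt{\gamma/K}$ up to a factor
$O((\log K)^{3/4})$. The bounds in high dimension follow from a new inequality, valid for
every Gaussian vector with arbitrary means:
$\E(\sum_ke^{X_k-\max_jX_j})^2\le\sum_{j,k}e^{-\Var(X_j-X_k)/2}$. The constant $1/2$ in the
exponent is optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A common way to detect an unfamiliar sample is to threshold its largest softmax
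probability \cite{hendrycks2017}. With an affine head that separates the classes, this rule
accepts an unbounded set at every threshold below one. Distance scores can behave
differently. Consider the logits $-\|z-a_k\|$, with the points $a_k$ widely spaced along a
large circle. At $a_k$, class $k$ wins clearly. Seen from far away, however, many points on
the near side of the circle are almost equally distant, and they share the probability. We
ask among how many classes a head can be made to share it, if every class must still win
clearly somewhere.

Scores that add a norm to a linear form go back to the polyhedral conic functions of
Gasimov and \"Ozt\"urk \cite{gasimov2006}, and they have been used in deep networks for
open set recognition \cite{cevikalp2021}. We work with the Euclidean conic head of Gerek
\cite{gerek2026}, whose scores and probabilities at a feature $z\in\R^d$ are
\begin{equation}
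h_k(z)=\langle w_k,z-a_k\rangle+\alpha_k\|z-a_k\|_\varepsilon-\rho_k,
\qquad p_k(z)=\frac{e^{-h_k(z)}}{\sum_{j=1}^Ke^{-h_j(z)}} .
\label{eq:head}
\end{equation}
Here $\|x\|_\varepsilon=(\|x\|^2+\varepsilon^2)^{1/2}$ with $\varepsilon>0$, and class $k$
has axis $w_k$, apex $a_k$, aperture $\alpha_k\ge0$ and offset $\rho_k$. Gerek describes
the loss $\ell_k=-\log p_k$ through an asymptotic margin $M_k$. A positive margin drives
$p_k$ to one along a ray, a nonpositive margin keeps $p_k$ away from one, and some margin is
always nonnegative \cite[Theorem~4.1 and Remark~4.4]{gerek2026}. A threshold below one can
therefore reject all distant features exactly when the largest margin is zero. The margins
do not say how low that threshold can be.

We measure the two requirements as follows. The \emph{far-field confidence} of a head is
\begin{equation}
P_\infty=\limsup_{\|z\|\to\infty}\ \max_kp_k(z)\in[1/K,1].
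\label{eq:Pinf}
\end{equation}
The set $\{z:\max_kp_k(z)\ge\theta\}$ is bounded for $\theta>P_\infty$ and unbounded for
$\theta<P_\infty$. For $\gamma\ge0$, the head has \emph{level} $\gamma$ if the log-odds of
every class have supremum at least $\gamma$, that is, if
\begin{equation}
\inf_z\ell_k(z)\le\log\bigl(1+e^{-\gamma}\bigr)\qquad\text{for every }k.
\label{eq:level}
\end{equation}
One well-fitted training sample per class certifies \eqref{eq:level}. The object of this
paper is $\Pi(K,d,\gamma)$, the infimum of $P_\infty$ over all heads \eqref{eq:head} of
level $\gamma$ with $K\ge2$ classes in dimension $d\ge2$.

\subsection{Main results}
\label{sec:results}

Proposition~\ref{prop:polygon} evaluates the head on a regular polygon, and
\cref{thm:fixed} bounds every other head. For all $\gamma>0$ they give
\begin{equation}
\frac1{2\sqrt K}\Bigl(1+\frac{2d+6}{\gamma}\Bigr)^{-d/2}
\le\Pi(K,d,\gamma)\le5\sqrt{\frac{\gamma+2}K}.
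\label{eq:main1}
\end{equation}
For fixed $d$ and $\gamma$, the optimum therefore has order $K^{-1/2}$ exactly. A conic head
can be almost certain of each class while its far-field confidence tends to zero with $K$,
but it stays a factor of order $\sqrt K$ above the uniform value.

Features of deep networks have a large dimension, for which the lower bound in
\eqref{eq:main1} is too weak. \Cref{thm:high} removes the dimension. It gives
$\Pi\ge1/(2\sqrt K)$ whenever $\gamma\ge\log K$ and $d\ge\min\{K,8\log K\}$. For $d\ge K$
it also determines the dependence on the level up to a logarithmic factor,
\begin{equation}
\frac1{8(\log K)^{3/4}}\sqrt{\frac\gamma K}\le\Pi(K,d,\gamma)\le5\sqrt{\frac{\gamma+2}K}
\qquad(\log K\le\gamma\le K).
\label{eq:main2}
\end{equation}
By Corollary~\ref{cor:all}, $\Pi=K^{-1/2+o(1)}$ uniformly over all dimensions when
$\gamma/\log K\to\infty$ and $\gamma=K^{o(1)}$. For levels below $\log K$ in high dimension
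we prove a weaker power, which is never worse than $K^{-7/8}$.

The main tool is \cref{thm:gauss}, a sharp comparison inequality for the largest softmax
probability of Gaussian logits. It requires nothing of the means or the covariance. It also
bounds the number of near-maximal coordinates of a Gaussian vector
(Corollary~\ref{cor:near}).

\subsection{Related work and notation}
\label{sec:related}

The closest work, besides \cite{gerek2026}, concerns confidence far from the training data.
Hein, Andriushchenko and Bitterwolf \cite{hein2019} show that the confidence of a rectifier
network tends to one along almost every ray, provided that the logits grow at distinct
rates. Vernekar \emph{et al.} \cite{vernekar2019} note that ties between the largest rates
prevent this. Overconfidence can be removed by changing the model, for example with a
density estimate, which yields nearly uniform predictions \cite{meinke2020}, or with an
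extra class \cite{rashid2024}. Unsquared Euclidean distances serve as logits in the IsoMax
loss \cite{macedo2019}, and Padhy \emph{et al.} \cite{padhy2020} observe that softmax over
distances remains confident on unbounded regions. We know of no earlier lower bound in
terms of $K$, beyond the trivial $1/K$, that covers tied rates.

The Gaussian inequality belongs to the study of near-maximizers. Ding, Eldan and Zhai
\cite{ding2015} give conditions under which there are many of them. Ota \cite{ota2026}
obtains sharp bounds on the diameter and the Gaussian width of the set that they form.
Shen \cite{shen2026} bounds the probability that this set has at least $k$ elements, with
higher powers of the tolerance under nondegeneracy conditions on the covariance. Chu and
Raginsky \cite{chu2025} bound the expected Gibbs average of a finite Gaussian process.
\Cref{thm:gauss} controls the second moment of a weighted count, using only the variances
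of the increments.

Our proofs borrow three classical ideas. The square root in the polygonal head is the
familiar width of a shallow cap of a ball, as in polytopal approximation \cite{dudley1974}.
\Cref{thm:fixed} uses the finite propagation speed of waves, in the manner of Cheeger,
Gromov and Taylor \cite{cheeger1982}. \Cref{thm:gauss} follows an $L^2$ norm whose weight
is built from a solution of the Hamilton--Jacobi equation, as do the Davies--Gaffney
estimate \cite{davies1992} and the hypercontractivity argument of Bobkov, Gentil and Ledoux
\cite{bobkov2001}.

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\sigma$ is the uniform
probability measure on the unit sphere $S^{d-1}$. For a finite family of affine functions
$f_k$ on $\R^d$, we write
\begin{equation}
\psi=\max_kf_k,\qquad q_k=\frac{e^{f_k}}{\sum_je^{f_j}},\qquad
N=\sum_ke^{f_k-\psi}=\frac1{\max_kq_k}.
\label{eq:N}
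\end{equation}
The function $N$ is a soft count of the members of the family that are tied for the maximum.

\section{Setting and relation to existing heads}
\label{sec:setting}

On a large sphere, a conic head is close to an affine head in the direction of the feature.
To state this, put
\begin{equation*}
c_k(u)=\langle w_k,u\rangle+\alpha_k,\qquad v_k=\alpha_ka_k,\qquad
b_k=\rho_k+\langle w_k,a_k\rangle .
\end{equation*}
Since $\|tu-a\|_\varepsilon=t-\langle a,u\rangle+O(1/t)$ uniformly over unit vectors $u$, we
have
\begin{equation}
-h_k(tu)=-t\,c_k(u)+\langle v_k,u\rangle+b_k+O(1/t)\qquad(t\to\infty),
\label{eq:expansion}
\end{equation}
uniformly on $S^{d-1}$. The margin of \cite{gerek2026} is
$M_k=\max_{\|u\|=1}\min_{j\ne k}(c_j(u)-c_k(u))$, so it depends only on the first term. By
\eqref{eq:expansion}, the limit
\begin{equation*}
P(u)=\lim_{t\to\infty}\max_kp_k(tu)\le P_\infty
\end{equation*}
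exists for every $u\in S^{d-1}$. It is the largest softmax probability of the logits
$\langle v_k,u\rangle+b_k$, taken over the classes that minimize $c_k(u)$.

We write $j\sim k$ when $(w_j,\alpha_j)=(w_k,\alpha_k)$, and we call the equivalence classes
\emph{groups}. Scores in one group differ by a bounded amount, so the level forces their
apices apart.

\begin{lemma}[Separation within a group]\label{lem:sep}
If the head has level $\gamma$, then
\begin{equation}
\|v_j-v_k\|\ge\gamma+|b_j-b_k|\quad(j\sim k,\ j\ne k),\qquad
\sum_{k}\ \sum_{j\sim k,\ j\ne k}e^{-\|v_j-v_k\|}\le Ke^{-\gamma}.
\label{eq:sep}
\end{equation}
\end{lemma}

\begin{proof}
The smoothed norm is $1$-Lipschitz, so for $j\sim k$ and every $z$,
\begin{equation*}
h_k(z)-h_j(z)=b_j-b_k+\alpha_k\bigl(\|z-a_k\|_\varepsilon-\|z-a_j\|_\varepsilon\bigr)
\ge b_j-b_k-\|v_j-v_k\|.
\end{equation*}
Condition \eqref{eq:level} states that $\inf_z\sum_{j\ne k}e^{h_k(z)-h_j(z)}\le e^{-\gamma}$.
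Hence $\sum_{j\sim k,\,j\ne k}e^{b_j-b_k-\|v_j-v_k\|}\le e^{-\gamma}$ for every $k$. Keeping
one term, and then exchanging $j$ and $k$, gives the first claim. Summing over $k$ and using
$e^x+e^{-x}\ge2$ on each pair gives the second.
\end{proof}

For an affine head, every $v_k$ vanishes. At a positive level its groups are therefore
single classes, and $P(u)=1$ for almost every $u$. A cosine head is constant along rays, so
its far-field confidence is at least $1/(1+e^{-\gamma})$. The same obstruction appears for
the $\ell_1$ distance.

\begin{remark}[Prototype heads in the $\ell_1$ norm]\label{rem:l1}
Let the scores $\alpha_k\|z-a_k\|_1-\rho_k$ have level $\gamma$. Among the classes of
smallest aperture, choose $k$ so that the first coordinate of $a_k$ is largest. Along any
ray $z+te_1$, the difference $h_j-h_k$ is nondecreasing when $\alpha_j=\alpha_k$, and it
tends to infinity otherwise. Thus $\lim_tp_k(z+te_1)\ge p_k(z)$ for every $z$, and
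$P_\infty\ge1/(1+e^{-\gamma})$. The sign criterion for the margins holds for every norm
\cite[Remark~4.3]{gerek2026}, whereas the far-field confidence that a prototype head can
reach depends on the norm.
\end{remark}

\section{Far-field confidence in a fixed dimension}
\label{sec:fixed}

This section proves both bounds in \eqref{eq:main1}.

\subsection{The polygonal head}

\begin{proposition}[A head of low far-field confidence]\label{prop:polygon}
Let $\gamma\ge0$, and let $v_1,\dots,v_K$ be the vertices of a regular polygon of radius
$R=K(\gamma+2)/4$ about the origin, in a plane of $\R^d$. The head with $w_k=0$,
$\rho_k=0$, $\alpha_k=1/\varepsilon$ and $a_k=\varepsilon v_k$ has level $\gamma$ and
satisfies $P_\infty\le5\sqrt{(\gamma+2)/K}$.
\end{proposition}

\begin{proof}
Vertices that are $i\le K/2$ steps apart have distance $2R\sin(\pi i/K)\ge(\gamma+2)i$.
Since $h_k(a_k)=1$ and $h_j(a_k)\ge\|v_j-v_k\|$,
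\begin{equation*}
\sum_{j\ne k}e^{h_k(a_k)-h_j(a_k)}\le\frac{2e}{e^{\gamma+2}-1}\le e^{-\gamma},
\end{equation*}
so the head has level $\gamma$.

By \eqref{eq:expansion}, $P_\infty=\max_{\|u\|=1}1/N(u)$ for the family
$f_k(u)=\langle v_k,u\rangle$. Let $\phi_k$ be the angle between $v_k$ and the projection of
$u$ onto the plane, using any direction if the projection vanishes. Then
$\psi(u)-f_k(u)\le R(1-\cos\phi_k)\le R\phi_k^2/2$. At least $K/(\pi\sqrt R)-1$ vertices have
$|\phi_k|\le R^{-1/2}$, and each contributes at least $e^{-1/2}$ to $N(u)$. As $N(u)\ge1$,
\begin{equation*}
(1+\sqrt e)\,N(u)\ge\frac K{\pi\sqrt R}=\frac2\pi\sqrt{\frac K{\gamma+2}} ,
\end{equation*}
and $\pi(1+\sqrt e)/2<5$.
\end{proof}

\subsection{A lower bound in most directions}

Additional dimensions, unequal offsets and several groups do not improve the exponent of
the polygon, even if a fixed fraction of the directions is disregarded.

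\begin{theorem}[Square-root law in a fixed dimension]\label{thm:fixed}
Every head of level $\gamma>0$ in dimension $d\ge2$ satisfies
\begin{equation}
\int_{S^{d-1}}\frac{d\sigma(u)}{P(u)^2}\le C_{d,\gamma}K,\qquad
C_{d,\gamma}=4\Bigl(1+\frac{2d+6}\gamma\Bigr)^d .
\label{eq:fixed}
\end{equation}
In particular, $P_\infty\ge(C_{d,\gamma}K)^{-1/2}$, and for $0<\delta<1$ we have
$P(u)\ge(\delta/(C_{d,\gamma}K))^{1/2}$ outside a set of directions of measure at most
$\delta$.
\end{theorem}

The proof continues the count $N$ to imaginary temperatures. There the maximum $\psi$
contributes only a phase, and \eqref{eq:sep} makes the terms of different classes orthogonal
for a suitable weight. The weight is supplied by the following lemma, which is proved in
Appendix~\ref{app:weight}.

\begin{lemma}[A weight of small exponential type]\label{lem:weight}
For $d\ge2$ and $\gamma>0$ there is an entire function $H$, positive on the real axis, with
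$|H(it)H(-it)|\le e^{\gamma|\im t|}$ for all $t\in\C$, such that
$W(\zeta)=\zeta^{(d-1)/2}H(\zeta)$ is $O(|\zeta|^{-3/2})$ at infinity in the half-plane
$\re\zeta\ge0$, and
\begin{equation}
\frac1{4\pi}\int_\R|W(it)|^2\,dt\le C_{d,\gamma}\,W(1)^2 .
\label{eq:weight}
\end{equation}
\end{lemma}

\begin{proof}[Proof of \cref{thm:fixed}]
If $j\not\sim k$, the set where $c_j=c_k$ is empty or a hyperplane, and it has
$\sigma$-measure zero because $d\ge2$. For almost every $u$, the classes that minimize
$c_k(u)$ therefore form a single group $J$, and $1/P(u)=N_J(u)$, where $N_J$ is the count
\eqref{eq:N} of the functions $f_k(u)=\langle v_k,u\rangle+b_k$ with $k\in J$. It suffices
to show that $\int N_J^2\,d\sigma\le C_{d,\gamma}|J|$ for every group $J$, and to sum over
the groups.

For fixed $u$, the function $F_u(\zeta)=\sum_{k\in J}e^{\zeta(f_k(u)-\psi(u))}$ is entire and
bounded on $\re\zeta\ge0$, and $F_u(1)=N_J(u)$. Cauchy's formula on this half-plane and the
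Cauchy--Schwarz inequality give
\begin{equation}
W(1)^2N_J(u)^2=\Bigl|\frac1{2\pi}\int_\R\frac{W(it)F_u(it)}{1-it}\,dt\Bigr|^2
\le\frac1{4\pi}\int_\R|W(it)|^2\sum_{j,k\in J}e^{it(f_j(u)-f_k(u))}\,dt .
\label{eq:cauchy}
\end{equation}
We integrate over $u$ and show that the terms with $j\ne k$ vanish. Write $v=v_j-v_k$ and
$b=b_j-b_k$. Both $|W(it)|^2=|t|^{d-1}H(it)H(-it)$ and
$\int e^{it\langle v,u\rangle}d\sigma(u)$ are even in $t$. By polar coordinates, the term of
the pair $(j,k)$ is therefore a constant multiple of
\begin{equation}
\int_{\R^d}\Phi(\|\xi\|)\,e^{i\langle v,\xi\rangle}\,d\xi,\qquad
\Phi(t)=H(it)H(-it)\cos(bt).
\label{eq:offdiag}
\end{equation}
The function $\Phi$ is even and entire, and $|\Phi(t)|\le e^{(\gamma+|b|)|\im t|}$. For
$\xi\in\C^d$, a square root $t$ of $\sum_l\xi_l^2$ satisfies
$2|\im t|^2=|t^2|-\re t^2\le2\|\im\xi\|^2$. Hence $\Phi(\|\xi\|)$ extends to an entire function
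on $\C^d$ of modulus at most $e^{(\gamma+|b|)\|\im\xi\|}$.

By the Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{hormander1990}, an entire
function bounded by $e^{r\|\im\xi\|}$ is the Fourier transform of a distribution supported
in the closed ball of radius $r$. Since $\Phi(\|\xi\|)$ is integrable on $\R^d$, the integral
in \eqref{eq:offdiag} is continuous in $v$, so it vanishes whenever $\|v\|\ge\gamma+|b|$.
This inequality holds by Lemma~\ref{lem:sep}. Only the $|J|$ diagonal terms of
\eqref{eq:cauchy} remain, and \eqref{eq:weight} gives \eqref{eq:fixed}. The last statements
follow from $P(u)\le P_\infty$ and Markov's inequality.
\end{proof}

\section{A comparison inequality for Gaussian logits}
\label{sec:gauss}

To remove the dimension from the bound, we replace the uniform direction by a Gaussian
vector. The next theorem is the counterpart of \eqref{eq:fixed} in this setting.

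\begin{theorem}[Soft count of Gaussian maximizers]\label{thm:gauss}
Let $(X_1,\dots,X_n)$ be a Gaussian vector with arbitrary means and covariance, and let
$\nu_1,\dots,\nu_n\ge0$. Then
\begin{equation}
\E\Bigl(\sum_k\nu_k\,e^{X_k-\max_jX_j}\Bigr)^2
\le\sum_{j,k}\nu_j\nu_k\exp\Bigl(-\frac12\Var(X_j-X_k)\Bigr).
\label{eq:gauss}
\end{equation}
The constant $\frac12$ cannot be replaced by a larger one, even if all $\nu_k=1$.
\end{theorem}

\begin{proof}
Write $X_k=f_k(G)$, where $G$ is standard Gaussian in $\R^n$ and
$f_k(x)=\langle y_k,x\rangle+\beta_k$, so that $\Var(X_j-X_k)=\|y_j-y_k\|^2$. The function
$\psi=\max_kf_k$ is convex and Lipschitz. For $t>0$, consider its Moreau envelope
\cite{moreau1965}
\begin{equation*}
\psi_t(x)=\min_{x'}\Bigl(\psi(x')+\frac{\|x-x'\|^2}{2t}\Bigr).
\end{equation*}
The minimizer $\hat x$ is unique and continuous in $(t,x)$, and $g=(x-\hat x)/t$ is a
subgradient of $\psi$ at $\hat x$, so $\|g\|\le\max_k\|y_k\|$. Consequently $\psi_t(x)$ is
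continuously differentiable in $(t,x)$, with $\nabla\psi_t=g$ and
$\partial_t\psi_t=-\|g\|^2/2$, and $\psi_t\to\psi$ uniformly as $t\to0$. Put
\begin{equation*}
R_k(t,x)=\psi_t(x)-f_k(x)+\frac t2\|y_k\|^2,\qquad Z_k(t,x)=y_k-g .
\end{equation*}
Substituting $x=\hat x+tg$ gives
\begin{equation}
R_k=\psi(\hat x)-f_k(\hat x)+\frac t2\|Z_k\|^2\ge\frac t2\|Z_k\|^2 .
\label{eq:Rlower}
\end{equation}

We interpolate between the two sides of \eqref{eq:gauss}. For $0<t\le2$, let
\begin{equation*}
A_k(t,x)=\exp\Bigl(-\Bigl(1-\frac t2\Bigr)R_k-\frac14\|x-ty_k\|^2\Bigr),\qquad
\Theta(t)=\frac1{(2\pi)^{n/2}}\int_{\R^n}\Bigl(\sum_k\nu_kA_k\Bigr)^2dx .
\end{equation*}
Expand the square, and substitute $x=\xi+t(y_j+y_k)/2$ in the term of the pair $(j,k)$. Then
\begin{equation}
\log(A_jA_k)=-\Bigl(1-\frac t2\Bigr)(R_j+R_k)-\frac{t^2}8\|y_j-y_k\|^2-\frac12\|\xi\|^2 .
\label{eq:pair}
\end{equation}
In particular $A_jA_k\le e^{-\|\xi\|^2/2}$. By dominated convergence, $\Theta(t)$ tends to
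the left-hand side of \eqref{eq:gauss} as $t\to0$, and to the right-hand side as $t\to2$. It
remains to show that $\Theta$ is nondecreasing.

We have $\partial_tR_k=(\|y_k\|^2-\|g\|^2)/2$ and $\nabla R_k=g-y_k$. At fixed $\xi$,
therefore,
\begin{equation*}
\frac d{dt}(R_j+R_k)=\frac{\|y_j\|^2+\|y_k\|^2}2-\|g\|^2
+\Bigl\langle2g-y_j-y_k,\frac{y_j+y_k}2\Bigr\rangle=-\langle Z_j,Z_k\rangle .
\end{equation*}
Since $y_j-y_k=Z_j-Z_k$, differentiating \eqref{eq:pair} and using \eqref{eq:Rlower} gives
\begin{align*}
\frac d{dt}\log(A_jA_k)
&=\frac{R_j+R_k}2+\Bigl(1-\frac t2\Bigr)\langle Z_j,Z_k\rangle-\frac t4\|Z_j-Z_k\|^2\\
&\ge\frac t4\bigl(\|Z_j\|^2+\|Z_k\|^2-\|Z_j-Z_k\|^2\bigr)
+\Bigl(1-\frac t2\Bigr)\langle Z_j,Z_k\rangle=\langle Z_j,Z_k\rangle .
\end{align*}
This derivative is $O(1+\|\xi\|)$ uniformly in $t$, so we may differentiate under the
integral. Returning to the variable $x$ in every term, we obtain
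\begin{equation*}
\Theta'(t)\ge\frac1{(2\pi)^{n/2}}\int_{\R^n}\Bigl\|\sum_k\nu_kA_kZ_k\Bigr\|^2dx\ge0 ,
\end{equation*}
which proves \eqref{eq:gauss}.

For optimality, suppose that the inequality holds for unit weights with $c>0$ in place of
$\frac12$. By repeating coordinates and by continuity, it then holds for all weights. Take
real numbers $y_k$, a standard normal variable $G$ and $X_k=y_kG-y_k^2/(2s)$ with $s>0$.
Then $\max_jX_j\le sG^2/2$, so $X_k-\max_jX_j\ge-(y_k-sG)^2/(2s)$. Let the probability
measures $\sum_k\nu_k\delta_{y_k}$ converge weakly to the centred normal law of variance $v$.
Bounded convergence and evaluation of the Gaussian integrals give
\begin{equation*}
\bigl((1+v/s)^2+2s+2v\bigr)^{-1/2}\le(1+4cv)^{-1/2}.
\end{equation*}
With $v=s^{3/2}$ and $s\to\infty$, this forces $c\le\frac12$.
\end{proof}

\begin{corollary}[Number of near-maximizers]\label{cor:near}
Let $\Var(X_j-X_k)\ge1$ for all $j\ne k$, and let $n_\eta$ be the number of coordinates
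within $\eta$ of the maximum. Then $\E n_\eta^2\le2n\exp(2\eta\sqrt{2\log n})$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:gauss} to $\lambda X$, with $\lambda=\sqrt{2\log n}$ and $\nu_k=1$. The
left-hand side is at least $e^{-2\lambda\eta}\E n_\eta^2$, and the right-hand side is at most
$n+n^2e^{-\lambda^2/2}=2n$.
\end{proof}

\section{Far-field confidence in high dimension}
\label{sec:high}

In this section, $L=\log K$ and $U=G/\sqrt{2L}$, where $G$ is standard Gaussian in $\R^d$.
A small value of $P_\infty$ constrains the logits in \eqref{eq:expansion} only on the unit
sphere, whereas $U$ typically has norm near $\sqrt{d/(2L)}$. Convexity bridges this gap,
because each class can be excluded from the exterior of the sphere by a single half-space.

\begin{lemma}[From the sphere to Gaussian inputs]\label{lem:transfer}
Let $K\ge5$ and $d\ge\min\{K,8L\}$, and let a head of level $\gamma$ satisfy
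$P_\infty<\theta$. Then there are a non-empty family of at most $K$ affine functions
$f_k(u)=\langle y_k,u\rangle+\beta_k$ and a Borel set $\Omega\subset\R^d$ with the following
properties.
\begin{enumerate}
\item[(a)] $\|y_j-y_k\|\ge\gamma$ for $j\ne k$, and
$\sum_k\sum_{j\ne k}e^{-\|y_j-y_k\|}\le2Ke^{-\gamma}$.
\item[(b)] $\max_kq_k<\theta$ on $\Omega$, and $\Prob(U\in\Omega)\ge3/4$.
\item[(c)] If $d\ge K$, then $\Omega$ is closed and convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Discard every class for which another class has the same axis and a smaller aperture. By
\eqref{eq:expansion}, the probability $p_j(tu)$ of a discarded class tends to zero uniformly
on $S^{d-1}$. For the remaining classes, put $y_k=v_k-tw_k$ and $\beta_k=b_k-t\alpha_k$. Then
\eqref{eq:expansion} gives $q_k(u)=(1+o(1))p_k(tu)$ uniformly on $S^{d-1}$. Two remaining
classes from different groups have different axes. We can therefore fix $t$ so large that
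$\max_kq_k<\theta$ on $S^{d-1}$ and $\|y_j-y_k\|\ge\gamma+L$ whenever $j\not\sim k$. Such
pairs contribute at most $Ke^{-\gamma}$ to the sum in (a). For $j\sim k$ we have
$y_j-y_k=v_j-v_k$, so Lemma~\ref{lem:sep} gives (a).

The set $Q_k=\{u:q_k(u)\ge\theta\}$ is closed and convex, because
$1/q_k=\sum_je^{f_j-f_k}$ is convex. It does not meet $S^{d-1}$. Hence it either lies in the
open unit ball, or is non-empty and disjoint from the closed unit ball. In the second case,
the direction $\omega_k\in S^{d-1}$ of its point nearest to the origin satisfies
$\langle\omega_k,u\rangle>1$ on $Q_k$. Let $\Omega_0$ be the intersection of the half-spaces
$\{\langle\omega_k,u\rangle\le1\}$ over the classes of this second kind. The Gaussian tail
bound gives
\begin{equation*}
\Prob(U\notin\Omega_0)\le K\,\frac{e^{-L}}{\sqrt{4\pi L}}\le\frac1{\sqrt{4\pi\log5}}<0.23 .
\end{equation*}

If $d\ge K$, some nonzero vector is orthogonal to all the differences $y_j-y_k$. Each $Q_k$
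is invariant under translation along it, so a set $Q_k$ inside the ball is empty, and we take
$\Omega=\Omega_0$. Otherwise $d\ge8L$, and we remove the open unit ball from $\Omega_0$. The
probability lost is at most
\begin{equation*}
\Prob(\|G\|^2\le2L)\le e^{3L}\,\E e^{-3\|G\|^2/2}=K^32^{-d}\le K^{3-8\log2}<0.02 . \qedhere
\end{equation*}
\end{proof}

\begin{theorem}[Square-root law in high dimension]\label{thm:high}
Let the head \eqref{eq:head} have level $\gamma$.
\begin{enumerate}
\item[(a)] If $d\ge\min\{K,8\log K\}$ and $\gamma\ge\kappa\log K$ with $0\le\kappa\le1$, then
\begin{equation}
P_\infty\ge\tfrac12K^{-1+(1+\kappa)^2/8}.
\label{eq:higha}
\end{equation}
In particular, $P_\infty\ge\frac12K^{-1/2}$ when $\gamma\ge\log K$, and
$P_\infty\ge\frac12K^{-7/8}$ at every level.
\item[(b)] If $d\ge K$ and $\gamma\ge\log K$, then
\begin{equation}
P_\infty\ge\frac18\min\Bigl\{1,\ \frac1{(\log K)^{3/4}}\sqrt{\frac\gamma K}\Bigr\}.
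\label{eq:highb}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Both bounds hold when $P_\infty\ge\frac12$, and for $K\le4$ they follow from
$P_\infty\ge1/K$. Let therefore $K\ge5$ and $P_\infty<\theta\le\frac12$, and take $f_k$ and
$\Omega$ from Lemma~\ref{lem:transfer}. It suffices to prove the bounds with $\theta$ in
place of $P_\infty$.

(a) Write $r_{jk}=\|y_j-y_k\|$. Since $N>1/\theta$ on $\Omega$, \cref{thm:gauss} applied to
$X_k=f_k(U)$ gives
\begin{equation*}
\frac3{4\theta^2}\le\E N(U)^2\le K+\sum_{j\ne k}e^{-r_{jk}^2/(4L)},
\end{equation*}
where the sum runs over ordered pairs. Let $s=(1+\kappa)/2\le1$. We have
$r^2/(4L)\ge sr-s^2L$ for all $r$. H\"older's inequality and part (a) of the lemma then give
\begin{equation*}
\sum_{j\ne k}e^{-r_{jk}^2/(4L)}\le K^{s^2}\sum_{j\ne k}e^{-sr_{jk}}
\le K^{s^2}K^{2(1-s)}\bigl(2K^{1-\kappa}\bigr)^s\le2K^{2-s^2}.
\end{equation*}
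As $K\le K^{2-s^2}$, we obtain $\theta^{-2}\le4K^{2-s^2}$, which is \eqref{eq:higha}.

(b) Let $n=\min\{K,\lceil\gamma/(6L^{3/2})\rceil\}$. We show that
$\theta\ge\frac13\sqrt{n/K}$, which implies \eqref{eq:highb} because $3\sqrt6<8$. For $n=1$
this follows from (a), so assume $n\ge2$, and hence $\gamma>6L^{3/2}$. We replace each $f_k$
by $n$ functions whose slopes lie on a short segment. This multiplies the lower bound on the
left-hand side of \eqref{eq:gauss} by about $n^2$, and the right-hand side only by about $n$.

To choose the segment, define
\begin{equation*}
\mu_k=\E\bigl[\mathbf 1_\Omega(U)e^{f_k(U)-\psi(U)}\bigr],\qquad
\bar u_k=\mu_k^{-1}\,\E\bigl[U\,\mathbf 1_\Omega(U)e^{f_k(U)-\psi(U)}\bigr].
\end{equation*}
Since $\Omega$ is closed and convex, $\bar u_k\in\Omega$, and so $q_k(\bar u_k)<\frac12$.
Some index $k'\ne k$ then has $q_{k'}(\bar u_k)\ge q_k(\bar u_k)/K$, which means that
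$(f_{k'}-f_k)(\bar u_k)\ge-L$. For $i=0,\dots,n-1$, put
\begin{equation*}
f_{k,i}=f_k+\lambda_{k,i}(f_{k'}-f_k),\qquad
\lambda_{k,i}=\frac{2i\sqrt L}{\|y_{k'}-y_k\|}.
\end{equation*}
The choice of $n$ gives $2i\sqrt L\le\gamma/(3L)$, so $0\le\lambda_{k,i}\le1/(3L)<1$. The new
family consists of convex combinations of the old functions and contains them, so its maximum
is still $\psi$. Let $\tilde N$ be its count \eqref{eq:N}. By Jensen's inequality,
\begin{equation*}
\E\bigl[\mathbf 1_\Omega(U)e^{f_{k,i}(U)-\psi(U)}\bigr]
\ge\mu_k\,e^{\lambda_{k,i}(f_{k'}-f_k)(\bar u_k)}\ge e^{-1/3}\mu_k .
\end{equation*}
We sum over $k$ and $i$ and use $\sum_k\mu_k\ge\Prob(U\in\Omega)/\theta$. The Cauchy--Schwarz
inequality then gives
\begin{equation}
\E\tilde N(U)^2\ge\frac{\bigl(\E[\mathbf 1_\Omega(U)\tilde N(U)]\bigr)^2}{\Prob(U\in\Omega)}
\ge\frac34\,e^{-2/3}\,\frac{n^2}{\theta^2}.
\label{eq:refined}
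\end{equation}

For an upper bound we apply \cref{thm:gauss} to the variables $f_{k,i}(U)$. The slopes of
$f_{k,i}$ and $f_{k,i'}$ are $2|i-i'|\sqrt L$ apart, so the pairs with a common $k$ contribute
at most $Kn\sum_{i\in\mathbb Z}e^{-i^2}\le2Kn$. Slopes that belong to different values of $k$
are at least $\gamma-2\gamma/(3L)\ge\gamma/2\ge3L$ apart, so these pairs contribute at most
$K^2n^2e^{-9L/4}\le n^2\le Kn$. Thus $\E\tilde N(U)^2\le3Kn$, and \eqref{eq:refined} gives
$\theta^{-2}\le4e^{2/3}K/n\le9K/n$.
\end{proof}

The two lower bounds together cover all dimensions.

\begin{corollary}[All dimensions]\label{cor:all}
For every $d\ge2$ and $\gamma\ge\log K$,
\begin{equation*}
\frac1{2\sqrt K}\exp\Bigl(-\frac{100(\log K)^2}\gamma\Bigr)\le\Pi(K,d,\gamma)
\le5\sqrt{\frac{\gamma+2}K}.
\end{equation*}
If $K\to\infty$ with $\gamma/\log K\to\infty$ and $\gamma=K^{o(1)}$, then
$\Pi(K,d,\gamma)=K^{-1/2+o(1)}$ uniformly in $d$.
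\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:polygon}. For $d\ge8L$, the lower bound follows
from part (a) of \cref{thm:high}. For $d<8L$ it follows from \cref{thm:fixed}, because
$L\ge\log2$ gives
\begin{equation*}
\frac d2\log\Bigl(1+\frac{2d+6}\gamma\Bigr)\le\frac{d(d+3)}\gamma
\le\frac{64L^2+24L}\gamma\le\frac{100L^2}\gamma .
\end{equation*}
Under the last hypotheses, both bounds are $K^{-1/2+o(1)}$.
\end{proof}

\section{Discussion and conclusion}
\label{sec:discussion}

The asymptotic margins decide whether a conic head becomes certain at infinity. When it does
not, its confidence there is limited from below by the number of classes that it must fit.
Fitting a class separates its apex from the others in its group (Lemma~\ref{lem:sep}), and
separated classes cannot be tied in large numbers in every direction
(\cref{thm:fixed,thm:high}). A planar polygon already has the best exponent in the ranges
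covered by \eqref{eq:main1}, \eqref{eq:main2} and Corollary~\ref{cor:all}.

For open set recognition, let $d\ge K$ and suppose that each class has one sample with loss
at most $\log(1+1/K)$. Then every softmax threshold below $1/(2\sqrt K)$ accepts an unbounded
set of features. The polygonal head fits the classes equally well and accepts a bounded set
at a threshold of order $\sqrt{(\log K)/K}$. These are statements about what a head can
represent on all of $\R^d$. They do not say that training finds such a head, and the trained
conic heads of \cite{gerek2026}, whose margins are all positive, have $P_\infty=1$.

Our bounds do not match in every range. We have not determined whether the factor
$(\log K)^{3/4}$ in \eqref{eq:main2} is needed, or the exact dependence on $\gamma$ when
$d<K$. For a fixed level and $d\ge8\log K$, we prove only that $\Pi$ lies between the orders
$K^{-7/8}$ and $K^{-1/2}$. We expect the exponent $1/2$ in that range as well.

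\appendix
\section{Proof of Lemma~\ref{lem:weight}}
\label{app:weight}

\begin{proof}
Let $\chi(\zeta)=\int_0^1(1-s)^3e^{-s\zeta}\,ds$. This function is entire and positive on the
real axis. It satisfies $|\chi(\zeta)|\le\frac14\max\{1,e^{-\re\zeta}\}$, and one integration
by parts gives $|\chi(\zeta)|\le2/|\zeta|$ for $\re\zeta\ge0$. We need two sharper estimates,
\begin{equation}
\chi(x)\ge\frac1{x+4}\quad(x\ge0),\qquad
|\chi(it)|\le\min\Bigl\{\frac14,\frac1{|t|}\Bigr\}\quad(t\in\R).
\label{eq:chi}
\end{equation}
The first follows from $e^{-sx}\ge(1-s)^x$. For the second, Taylor's formula gives
$t^4\chi(-it)/6=A(t)+iB(t)$, with $A=\cos t-1+t^2/2$ and $B=\sin t-t+t^3/6$. Since
$A'=t^3/6-B$ and $B'=A$, we have $(A^2+B^2)'=t^3A/3\le t^5/6$ for $t\ge0$. Hence
$A^2+B^2\le t^6/36$, and $|\chi(\pm it)|\le1/t$.

Write $d-1=2m+r$ with $r\in\{0,1\}$, and put
\begin{equation*}
\eta=\frac\gamma{m+2},\qquad\delta=\min\{\eta,4\},\qquad
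H(\zeta)=\chi(\eta\zeta)^m\chi(\delta\zeta)^2 .
\end{equation*}
Since $m\eta+2\delta\le\gamma$, we have $|H(it)H(-it)|\le e^{\gamma|\im t|}$ on $\C$. In the
right half-plane, $W(\zeta)=O(|\zeta|^{r/2-2})=O(|\zeta|^{-3/2})$ at infinity. By
\eqref{eq:chi}, $W(1)^2\ge8^{-4}(\eta+4)^{-2m}$ and
\begin{equation*}
\int_\R|W(it)|^2dt\le\eta^{-2m}\int_\R|t|^r\min\Bigl\{\frac14,\frac1{\delta|t|}\Bigr\}^4dt
\le\frac83\,4^{-4}\,\eta^{-2m}\Bigl(\frac4\delta\Bigr)^{1+r}.
\end{equation*}
Finally, $4/\delta\le1+4/\eta$ and $4/\eta\le(2d+6)/\gamma$, so
\begin{equation*}
\frac1{4\pi W(1)^2}\int_\R|W(it)|^2dt\le\frac{32}{3\pi}\Bigl(1+\frac4\eta\Bigr)^{2m+1+r}
\le4\Bigl(1+\frac{2d+6}\gamma\Bigr)^d . \qedhere
\end{equation*}
\end{proof}

\end{document}
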